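\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{exa}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\F}{\mathbb F}

\title{Sharp Conditions for Coordination on\\ Time-Varying Antagonistic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies agents that use scaling parameters and weighted gains on a time-varying directed network. A theorem of Zhang guarantees their coordination under a topology-dependent average dwell time, provided that the error space splits into two subspaces invariant under all topologies. For a small step size, we replace these hypotheses by exact conditions. For finitely many individually convergent topologies and all gains outside a proper algebraic set, slow switching with positive activation shares guarantees exponential coordination if and only if each strong component of the union graph is covered by a single topology. For networks that are cut-balanced with a given ratio, among the rooted agents and among the others, we remove both the splitting and the dwell time. All such networks with a persistent spanning tree coordinate if and only if at most one agent has a gain and a scaling parameter of opposite signs, and the modulus of their product is below a threshold given by an explicit recursion. Otherwise coordination can fail under arbitrarily slow switching.
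\end{abstract}

\section{Introduction}

Agents that repeatedly average the states of their neighbors reach agreement under weak connectivity assumptions. For a changing network it suffices, with suitably bounded weights, that the union of the graphs over every window of a fixed length has a directed spanning tree \cite{JLM,RB}. If influence across every cut is reciprocated up to a fixed ratio, the windows can be dispensed with \cite{HT,TN}. These results rest on the fact that the update matrices are stochastic.

Antagonistic information can be modeled in several ways. Signed graphs lead to bipartite consensus \cite{Alt}, also on time-varying networks \cite{PMC}, and scaling parameters lead to scaled consensus \cite{Roy}. In both models a suitable maximum norm never increases. Repulsive interactions destroy this property. On a fixed directed cycle one negative gain can be tolerated, up to an explicit bound \cite{SG}. Under switching, Fontan et al.\ \cite{Fon} obtain consensus for signed Laplacians that each yield consensus on their own, assuming normality or a common Lyapunov function.

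Zhang \cite{Z} assigns a scaling parameter and a weighted gain to each rooted agent. The two may have opposite signs, in which case we call the agent \emph{mismatched}, and individual topologies may be disconnected. The main result, \cite[Theorem 3]{Z}, gives coordination under a topology-dependent average dwell time (TDADT) in the sense of \cite{HM,Zhao}, together with bounds on activation times. Its structural hypothesis is that the error space is the sum of two common invariant subspaces, with one group of topologies stable on the first and the remaining topologies stable on the second. This leaves open which networks dwell time can coordinate, and when dwell time is needed. Converse Lyapunov theorems for average dwell time \cite{DT} concern asymptotically stable subsystems and do not settle these questions.

We work with the model of \cite{Z} under the step-size bound \eqref{step} below. The contributions are as follows.
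\begin{enumerate}
\item[1)] Two mismatched agents prevent coordination on every time-varying network (Theorem \ref{two}).
\item[2)] For finitely many individually convergent topologies, we replace the splitting hypothesis by a condition on the graphs. It is sufficient for exponential coordination under slow switching with positive activation shares, and it is necessary for almost all gains (Theorems \ref{irr} and \ref{dwell}). For a class of gains that we call regular, we also find the exact limiting worst-case rate.
\item[3)] For cut-balanced networks, we remove the splitting, the dwell time, the activation bounds and the finiteness of the family of topologies. We determine the exact set of gains for which this is possible (Theorem \ref{free}). This extends the cut-balance theorem of \cite{HT,TN} to networks with a repulsive agent. The threshold can be strictly smaller than the one for fixed topologies.
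\end{enumerate}

Section \ref{s2} sets out the notation and the model. Section \ref{s3} develops the properties of the gains. Section \ref{s4} proves the two coordination theorems and compares them with earlier work. Section \ref{s5} concludes, and the appendices contain the proofs of the lemmas.

\section{Preliminary Notation and Problem Description}\label{s2}

\subsection{Basic Notation}
We write $[l]=\{1,\dots,l\}$ and $t_+=\max(t,0)$. The indicator vector of a set $U$ is $\one_U$, the all-ones vector is $\one$, and $e_1=\one_{\{1\}}$. Vector inequalities are entrywise, and $\|\cdot\|$ is the spectral norm.

A set function $F$ is \emph{submodular} if $F(U\cup\{v\})-F(U)$ does not increase when $U\not\ni v$ is enlarged. If also $F(\emptyset)=0$, its \emph{Lov\'asz extension}
\begin{equation}\label{lov}
V(y)=\int_0^\infty F(\{v:y_v>t\})\,dt,\qquad y\ge0,
\end{equation}
is convex and positively homogeneous, hence subadditive \cite{Lov}.

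\subsection{Graph Theory}
A \emph{topology} is a set of weights $a_{vu}\ge0$ with $a_{vv}=0$. It has an edge $u\to v$ when $a_{vu}>0$, and we then say that $v$ listens to $u$. Its Laplacian is given by $(Lx)_v=\sum_u a_{vu}(x_v-x_u)$. We put $a(U,W)=\sum_{v\in U,u\in W}a_{vu}$, and write $a_k$ for the weights at time $k$. A \emph{root} is a node from which every node is reachable.

We use three standard facts. The kernel of $L$ is one-dimensional if and only if there is a root, that is, a directed spanning tree. For a strongly connected graph, zero is a simple eigenvalue with a positive left eigenvector. The principal submatrix $L[C]$ is nonsingular if and only if every node of $C$ is reachable from outside $C$.

\subsection{Problem Formulation}
The agents consist of the rooted agents $\cR=\{0,\dots,n\}$, where $n\ge1$, and a possibly empty set $\cN$ of non-rooted agents. Rooted agents listen only to rooted agents. The algorithm of \cite{Z} is
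\[
\xi_v(k+1)=\xi_v(k)+\epsilon\varrho_v\sum_u a_{vu}(k)\bigl(\delta_u\xi_u(k)-\delta_v\xi_v(k)\bigr).
\]
Here $\epsilon>0$, the scaling parameters $\delta_v$ and weighted gains $\varrho_v$ are nonzero, and $\delta_v=\varrho_v=1$ on $\cN$. Put $z_v=\delta_v\xi_v$, $g_v=\varrho_v\delta_v$ and $G=\operatorname{diag}(g_v)$. Then
\begin{equation}\label{sys}
z(k+1)=(I-\epsilon GL(k))z(k).
\end{equation}
We refer to the $g_v$ simply as gains. Agent $v$ is mismatched if $g_v<0$. If there are mismatched agents, we label one of them $0$.

\begin{de}
The network \emph{coordinates} if, for every initial state, all $z_v(k)$ converge to a common finite limit.
\end{de}

Throughout, all topologies satisfy
\begin{equation}\label{step}
\epsilon|g_v|\sum_u a_{vu}(k)<\tfrac12\qquad\text{for all }v,k.
\end{equation}
In particular, every update matrix is invertible.

\section{Basic Properties of Weighted Gain and Coordination Error}\label{s3}

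\subsection{Coordination Error and Mismatched Agents}
Let $\zeta_v=z_v-z_0$, so that $\zeta_0=0$. For $v\ne0$,
\begin{equation}\label{err}
\zeta_v(k+1)=\zeta_v(k)+\epsilon g_v\sum_u a_{vu}(k)\bigl(\zeta_u(k)-\zeta_v(k)\bigr)-\epsilon g_0\sum_{u\in\cR}a_{0u}(k)\zeta_u(k).
\end{equation}
We abbreviate this as $\zeta(k+1)=A(k)\zeta(k)$. \emph{If $0$ is the only mismatched agent, then $A(k)$ is nonnegative}, although the matrix in \eqref{sys} need not be. By the next theorem, this is the only mismatched case in which coordination is possible.

\begin{thm}\label{two}
If at least two agents are mismatched, then no sequence of topologies satisfying \eqref{step} coordinates.
\end{thm}

\begin{proof}
Let there be $s\ge2$ mismatched agents. Run $s$ solutions side by side, so that agent $v$ holds a row vector $Z_v(k)\in\mathbb R^s$. Start the mismatched agents at the $s$ unit vectors and all others at their barycenter. Let $Z(k)$ be the matrix of the rows of the mismatched agents, and let $\mathcal H(k)$ be the convex hull of these rows.

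Suppose that every agent lies in $\mathcal H(k)$. A mismatched agent moves to $Z_v+\epsilon|g_v|\sum_u a_{vu}(Z_v-Z_u)$. Writing each $Z_u$ as a convex combination of the rows of $Z(k)$ gives $Z(k+1)=(I+\Gamma)Z(k)$, where $\Gamma$ has nonpositive off-diagonal entries and zero row sums. The matrix $(I+\Gamma)^{-1}$ is stochastic, so $\mathcal H(k)\subseteq\mathcal H(k+1)$. Every other agent moves to a convex combination of points of $\mathcal H(k)$, and so lies in $\mathcal H(k+1)$. By induction $\mathcal H(k)\supseteq\mathcal H(0)$ for all $k$, which excludes coordination.
\end{proof}

\subsection{Connection Between Weighted Gain and Invariant Subspaces}
In this subsection all matrices are restricted to $\cR$. We show that common invariant subspaces among the rooted agents are exceptional, even when the edge weights are fixed in advance. Generic simplicity of Laplacian spectra under changes of edge weights is studied in \cite{PPP}, and Galois groups are used to study Laplacian eigenvectors in \cite{Emm}. We need the following statement about generic gains.

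\begin{lem}\label{gal}
Let $L$ be a strongly connected Laplacian on $\cR$ with entries in a field $\F\subset\mathbb R$. Let $g_0,\dots,g_n$ be algebraically independent over $\F$. Then $GL$ has $n$ distinct nonzero eigenvalues. A corresponding eigenvector $x$ has no zero entry, and if $x_0=1$ then $x_1,\dots,x_n$ are algebraically independent over $\F$. The Galois group over $\F(g)$ is transitive on ordered pairs of distinct nonzero eigenvalues.
\end{lem}

The proof is in Appendix \ref{agal}.

\begin{thm}\label{irr}
Let $L_1,\dots,L_d$ be Laplacians on $\cR$ whose union graph is strongly connected and which are not all multiples of one matrix. There is a nonzero real polynomial $\Delta$ such that, whenever $\Delta(g)\ne0$, the maps induced by $GL_1,\dots,GL_d$ on $\mathbb C^{n+1}/\mathbb C\one$ have no nontrivial common invariant subspace.
\end{thm}

\begin{proof}
We may assume $n\ge2$. By Burnside's theorem, the conclusion holds exactly when some $n^2$ products of the induced maps are linearly independent. For given products this is the nonvanishing of a polynomial in $g$. It therefore suffices to treat real gains that are algebraically independent over the field $\F$ generated by the edge weights.

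Put $L=\sum_iL_i$, and relabel so that $L_1$ is not a multiple of $L$. Let $X$ and $Y$ be the maps induced by $GL$ and $GL_1$. By Lemma \ref{gal}, $X$ has simple spectrum, with projectors $\Pi_\lambda=\prod_{\mu\ne\lambda}(X-\mu I)/(\lambda-\mu)$. The Galois group permutes the matrices $\Pi_\mu Y\Pi_\lambda$, $\mu\ne\lambda$, transitively. Thus they are all nonzero or all zero. In the first case a nonzero common invariant subspace contains one eigenvector of $X$, hence all of them, and we are done.

In the second case take $GLx=\lambda x$ with $\lambda\neq0$ and $x_0=1$. Then $GL_1x$ is a linear combination of $x$ and $\one$. Divide its $v$th entry by $g_v(Lx)_v=\lambda x_v$. The ratios $r_v=(L_1x)_v/(Lx)_v$ are then values of one affine function at the points $1/x_v$. Hence, for distinct $u,v,w$,
\[
\frac{r_v-r_w}{x_u}+\frac{r_w-r_u}{x_v}+\frac{r_u-r_v}{x_w}=0.
\]
By algebraic independence and homogeneity, this is an identity of rational functions of $x$. Replacing $x$ by $x+t\one$ leaves each $r_v$ unchanged and gives three distinct poles in $t$. So all $r_v$ are the same rational function. Any two rows of $L$ are linearly independent, because $n\ge2$ and the left kernel is spanned by a positive vector. The identity $(L_1x)_u(Lx)_v=(L_1x)_v(Lx)_u$ therefore forces $(Lx)_u$ to divide $(L_1x)_u$. The common ratio is constant, so $L_1$ is a multiple of $L$, a contradiction.
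\end{proof}

\subsection{A Lyapunov Function Adapted to the Gains}
Let $K\ge1$ and $0<m_1\le\dots\le m_n$. In the application, $m_v=1/g_v$. Define $R_0=1$, $P_1=Q_1=m_1$ and
\begin{equation}\label{rec}
R_l=\frac{KP_l}{Q_l},\qquad P_{l+1}=P_l+R_lm_{l+1},\qquad Q_{l+1}=Q_l+\frac{m_{l+1}}{R_l},\qquad \Theta_K=KP_n.
\end{equation}

\begin{lem}\label{setf}
There is a submodular function $f$ on the subsets of $[n]$, with $f(\emptyset)=0$ and $f([n])=1$, whose marginal rates
\[
\phi_v(U)=\frac{f(U\cup\{v\})-f(U\setminus\{v\})}{m_v}
\]
satisfy $\phi_v(U)\ge1/P_n$ for all $v,U$, and $\phi_v(U)\ge K\phi_u(U)$ whenever $v\in U$ and $u\notin U$. Moreover, $KR_{l-1}\le R_l\le KR_{l-1}^2$ for $l\in[n]$.
\end{lem}

The construction is given in Appendix \ref{asetf}. The Lov\'asz extension of $f$ yields the following convergence result, proved in Appendix \ref{adiss}.

\begin{lem}\label{diss}
Let $\kappa\ge0$ and $\kappa\Theta_K<1$. Suppose that weights on $\{0,\dots,n\}$ satisfy $\epsilon\sum_ua_{vu}(k)\le m_v/2$ for $v\in[n]$, and
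\[
a_k(U^c,U)\le K\,a_k(U,U^c)\qquad\text{for all }U\subseteq[n],
\]
where $U^c=\{0,\dots,n\}\setminus U$. Let $y_0\equiv0$, $y(0)\ge0$, and for $v\in[n]$ let
\[
y_v(k+1)=y_v(k)+\frac{\epsilon}{m_v}\sum_ua_{vu}(k)\bigl(y_u(k)-y_v(k)\bigr)+\epsilon\kappa w(k),\qquad w(k)=\sum_ua_{0u}(k)y_u(k).
\]
Then $y(k)$ converges, $\sum_kw(k)<\infty$, and $y_v(\infty)\le y_u(\infty)$ whenever $\sum_ka_{vu}(k)=\infty$.
\end{lem}

For equal $m_v$, the Lyapunov function is a geometrically weighted sum of the sorted states, as in \cite{HT}. For unequal $m_v$, its coefficients depend on which agents lie above a given agent.

\section{Coordination with Time-Varying Communication Topology}\label{s4}

\subsection{Coordination Under Average Dwell Time}
Let $L(k)=L_{\sigma(k)}$ with $\sigma(k)\in[d]$, and let $A_i$ be the error matrix of topology $i$. As in \cite{Z}, $\cR$ is the set of roots of the union graph. Let $T_i(s,t)$ count the instants in $[s,t)$ at which $\sigma=i$.

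\begin{de}
A signal has \emph{TDADT} $(\tau_1,\dots,\tau_d)$ if, for some $N_0$, at most $N_0+T_i(s,t)/\tau_i$ activation intervals of topology $i$ meet any interval $[s,t)$. It has \emph{dwell time} $\tau$ if all activation intervals have length at least $\tau$, which implies TDADT $(\tau,\dots,\tau)$. It has \emph{shares} $\alpha$ if $T_i(0,k)/k\to\alpha_i$ for each $i$. Its \emph{exponent} is
\[
\chi(\sigma)=\limsup_{k\to\infty}k^{-1}\ln\|A_{\sigma(k-1)}\cdots A_{\sigma(0)}\|.
\]
\end{de}

If $\chi(\sigma)<0$, the increments of $z_0$ decay exponentially as well, and we say that the network coordinates exponentially.

Order the strong components $C$ of the union graph along its edges, starting with $\cR$. By \eqref{err}, all $A_i$ are block triangular. Let $B_{i,C}$ be the diagonal block indexed by $C\setminus\{0\}$, and let $r_{i,C}$ be its spectral radius. Put
\[
\Lambda(\alpha)=\max_C\sum_i\alpha_i\ln r_{i,C}.
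\]

\begin{de}
A topology \emph{covers} $\cR$ if its restriction to $\cR$ has a directed spanning tree. It covers a component $C\ne\cR$ if, in that topology, every agent of $C$ is reachable from outside $C$. The gains are \emph{regular} if exactly one agent is mismatched, or if the $B_{i,\cR}$ have no nontrivial common complex invariant subspace.
\end{de}

By Theorem \ref{irr}, all gains outside a proper algebraic set are regular, unless the restrictions of the $L_i$ to $\cR$ are all proportional. In that exceptional case $\cR$ is covered.

The lower bound uses connecting words, a device from the theory of matrix products \cite{Feng}. The following version respects dwell times and is proved in Appendix \ref{areal}.

\begin{lem}\label{real}
Let $B_1,\dots,B_d$ be invertible, with spectral radii $r_i$. Suppose that they have no nontrivial common complex invariant subspace, or that they are nonnegative with an irreducible sum. For every $\tau$ and every probability vector $\alpha$, some signal with dwell time $\tau$ and shares $\alpha$ satisfies
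\[
\limsup_k k^{-1}\ln\|B_{\sigma(k-1)}\cdots B_{\sigma(0)}\|\ge\sum_i\alpha_i\ln r_i.
\]
\end{lem}

\begin{thm}\label{dwell}
Consider topologies $1,\dots,d$ satisfying \eqref{step}, whose union has the set of roots $\cR$.
\begin{itemize}
\item[\rm(i)] Suppose that $\|B_{i,C}^t\|\le\rho_{i,C}\lambda_{i,C}^t$ for all $t\ge0$, and put $\gamma_{i,C}=\ln\lambda_{i,C}+\tau_i^{-1}\ln\rho_{i,C}$. Every signal with TDADT $(\tau_i)$ and shares $\alpha$ has $\chi(\sigma)\le\max_C\sum_i\alpha_i\gamma_{i,C}$.
\item[\rm(ii)] If the gains are regular, then for all $\tau$ and $\alpha$ some signal with dwell time $\tau$ and shares $\alpha$ has $\chi(\sigma)\ge\Lambda(\alpha)$. Hence the worst exponent for shares $\alpha$ tends to $\Lambda(\alpha)$ as $\min_i\tau_i\to\infty$.
\end{itemize}
Suppose in addition that the powers of each $I-\epsilon GL_i$ converge.
\begin{itemize}
\item[\rm(iii)] If every component is covered by some topology, then for each $\theta\in(0,1)$ there is $\tau$ with the following property. Every signal with TDADT $(\tau,\dots,\tau)$ and $\liminf_kT_i(0,k)/k\ge\theta$ for all $i$ coordinates exponentially.
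\item[\rm(iv)] Suppose that no topology covers a component $C$, and that $C\ne\cR$ or the gains are regular. Then for all $\tau$ and $\alpha$, some signal with dwell time $\tau$ and shares $\alpha$ has $\chi(\sigma)\ge0$.
\end{itemize}
\end{thm}

\begin{proof}
(i) The product of the $C$-blocks over $[s,t)$ has norm at most a constant times $\exp\sum_iT_i(s,t)\gamma_{i,C}$. Let there be $\nu$ components. Each block of the full product over $[0,k)$ is a sum of $O(k^{\nu-1})$ terms, each with at most $\nu-1$ off-diagonal factors. Every term is therefore bounded by a fixed constant times
\begin{equation}\label{term}
\exp\sum_{j=1}^{\nu}\sum_iT_i(k_{j-1},k_j)\gamma_{i,C_j}
\end{equation}
for some $0=k_0\le\dots\le k_\nu=k$ and some components $C_j$. Since $T_i(s,t)=\alpha_i(t-s)+o(k)$ uniformly in $s\le t\le k$, the bound follows.

(ii) For $C\ne\cR$, the blocks $I-\epsilon L_i[C]$ are nonnegative with an irreducible sum. The same holds for $\cR$ when exactly one agent is mismatched. Indeed, the graph of the sum contains all union edges among $1,\dots,n$. By \eqref{err}, it also contains edges from each in-neighbor of $0$ to all of $1,\dots,n$, and every such agent reaches an in-neighbor of $0$ without passing through $0$. Thus Lemma \ref{real} applies to every $C\ne\cR$, and to $\cR$ when the gains are regular. The norm of a matrix is at least that of any diagonal block, which gives the lower bound. For the limit, take $\lambda_{i,C}$ arbitrarily close to $r_{i,C}$ in (i).

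For (iii) and (iv), we first note that $r_{i,C}\le1$, with strict inequality exactly when $i$ covers $C$. For $C\ne\cR$, the block has convergent powers, so $r_{i,C}<1$ exactly when $L_i[C]$ is nonsingular. For $\cR$, convergence makes the eigenvalue $1$ of $(I-\epsilon GL_i)[\cR]$ semisimple and places all other eigenvalues in the open unit disk. Its multiplicity is $\dim\ker L_i[\cR]$, and passing to $B_{i,\cR}$ removes one copy.

(iii) Choose a topology $i(C)$ covering each $C$, and $\lambda<1$ exceeding all $r_{i(C),C}$. Given $\eta>0$, a sufficiently large $\tau$ allows $\gamma_{i,C}\le2\eta$ for all $i,C$, and $\gamma_{i(C),C}\le2\eta+\ln\lambda$. Put $\vartheta=\theta/3$. In \eqref{term}, take the largest $j$ with $k_{j-1}\le\vartheta k_j$. Then $k_j\ge\vartheta^{\nu-1}k$. For large $k$ and every $i$,
\[
T_i(k_{j-1},k_j)\ge T_i(0,k_j)-k_{j-1}\ge\vartheta k_j\ge\vartheta^\nu k.
\]
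Hence $\chi(\sigma)\le2\eta+\vartheta^\nu\ln\lambda$, which is negative for small $\eta$.

(iv) Here $r_{i,C}=1$ for all $i$. Apply Lemma \ref{real} to the $C$-blocks as in (ii).
\end{proof}

\begin{rmk}\label{rem}
Parts (i) and (iii) do not use \eqref{step}. Gains that are not regular also admit an exact criterion. Triangularize the $B_{i,\cR}$ simultaneously over $\mathbb C$ until the diagonal blocks have no nontrivial common invariant subspace. Treat each such block as a component, and call it covered if some topology has spectral radius below one on it. The same proof gives (i)--(iv) for all gains. Since the criterion is necessary, it holds whenever \cite[Theorem 3]{Z} gives exponential coordination under our standing assumptions.
\end{rmk}

\begin{exa}
Let $\cR=\{0,1\}$, $\cN=\{2,3\}$, $g_0=-\frac12$ and $g_1=1$. Take three topologies with unit weights and edges $0\leftrightarrow1$, $1\to2$ and $2\to3$, respectively. Each covers one component, so Theorem \ref{dwell}(iii) applies. Each $A_i$ has a one-dimensional stable subspace, while the error space has dimension three. The splitting required in \cite{Z} therefore does not exist.
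\end{exa}

\begin{exa}
Regularity cannot be omitted in (iv). Take four rooted agents with unit gains and the undirected unit-weight matchings $\{01,23\}$ and $\{03,12\}$. Neither covers $\cR$. The two error matrices are simultaneously diagonalizable, with eigenvalue pairs $(1-2\epsilon,1)$, $(1,1-2\epsilon)$ and $(1-2\epsilon,1-2\epsilon)$. All signals with positive shares thus coordinate exponentially. By Theorems \ref{irr} and \ref{dwell}, almost every small change of the gains destroys this property.
\end{exa}

\subsection{Coordination Without Dwell Time}
We now allow arbitrary time-varying weights satisfying \eqref{step}. They need not come from a finite family or be bounded away from zero.

\begin{de}
A network is \emph{$K$-reciprocal} if, for $X=\cR$ and for $X=\cN$,
\[
a_k(X\setminus U,U)\le K\,a_k(U,X\setminus U)\qquad\text{for all }U\subseteq X\text{ and all }k.
\]
Its \emph{persistent graph} consists of the edges $u\to v$ with $\sum_ka_{vu}(k)=\infty$.
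\end{de}

This is the cut-balance condition of \cite{HT} within each group. Edges from $\cR$ to $\cN$ are unrestricted. It holds, for instance, when $a_{uv}\le Ka_{vu}$ within each group.

When $0$ is the only mismatched agent, label the other rooted agents so that $g_1\ge\dots\ge g_n>0$, and compute $\Theta_K$ from \eqref{rec} with $m_v=1/g_v$. Call the gains \emph{$K$-admissible} if no agent is mismatched, or if only agent $0$ is mismatched and
\begin{equation}\label{thr}
|g_0|\,\Theta_K<1.
\end{equation}

\begin{thm}\label{free}
Fix $K\ge1$, the step size and the gains, and consider topologies satisfying \eqref{step}.
\begin{itemize}
\item[\rm(i)] If the gains are $K$-admissible, a $K$-reciprocal network coordinates if and only if its persistent graph has a directed spanning tree.
\item[\rm(ii)] If they are not, there is a finite family of $K$-reciprocal topologies, whose union has a directed spanning tree, with the following property. For every $\tau$, some signal with dwell time $\tau$ uses every topology infinitely often and does not coordinate. If only agent $0$ is mismatched and $|g_0|\Theta_K>1$, the signal can be chosen periodic with $\chi(\sigma)>0$.
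\end{itemize}
\end{thm}

\begin{proof}
\emph{Sufficiency in} (i). A root of the persistent graph lies in $\cR$. No persistent edge enters the set of agents that reach this root. By reciprocity, none leaves it for another rooted agent. Thus the persistent graph is strongly connected on $\cR$.

Suppose that agent $0$ is mismatched. By linearity we may assume $\zeta(0)\ge0$. Lemma \ref{diss} applies to \eqref{err} on $\cR$ with $\kappa=|g_0|$. Following persistent paths from $0$ shows that $\zeta_v(k)\to0$ on $\cR$. The increments of $z_0$ equal $-\epsilon\kappa w(k)$ and are summable. If no agent is mismatched, add a constant to make $z(0)\ge0$, and apply the lemma with $\kappa=0$ to all rooted agents and an extra isolated reference node. In both cases the rooted agents converge to a common value $z^*$.

Next apply the lemma with $\kappa=0$ to $\cN$, with $\cR$ merged into a reference node that listens to nobody. For the substochastic matrices $S(k)=I-\epsilon L(k)[\cN]$, it gives $S(k-1)\cdots S(s)\one\to0$ for every $s$. If all rooted states are within $\eta$ of $z^*$ from time $s$ on, induction gives the entrywise bound
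\[
|z_{\cN}(k)-z^*\one|\le\|z_{\cN}(s)-z^*\one\|_\infty\,S(k-1)\cdots S(s)\one+\eta\one.
\]
So the non-rooted agents also converge to $z^*$.

\emph{Necessity in} (i). Without a spanning tree, the set $U$ of agents not persistently reachable from $0$ is nonempty. The numbers $\theta_k=\max_{v\in U}\epsilon g_v\sum_{u\notin U}a_{vu}(k)<\frac12$ are summable. If agent $0$ is mismatched, start from $\zeta=\one$. Nonnegativity in \eqref{err} gives $\min_U\zeta(k+1)\ge(1-\theta_k)\min_U\zeta(k)$, so $\zeta$ does not tend to zero.

If no agent is mismatched, reciprocity shows that the weight entering $\cR\setminus U$ is summable too. Start from $z=\one_U$ at a sufficiently late time. The states then stay above $\frac23$ on $U$ and below $\frac13$ on $\cR\setminus U$. By invertibility, this trajectory comes from an initial state at time zero.

\emph{Part} (ii). By Theorem \ref{two} we may assume that only agent $0$ is mismatched, with $\kappa=|g_0|$ and $\kappa KP_n\ge1$. Take $\eta>0$ small enough for \eqref{step}. In every topology, let each non-rooted agent listen only to agent $1$, with weight $\eta$. Among the rooted agents use the $2n-1$ topologies
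\[
E_0:\ a_{01}=K\eta,\ a_{10}=\eta;\qquad
E_l^+:\ a_{l1}=K\eta,\ a_{1l}=\eta;\qquad
E_l^-:\ a_{1l}=K\eta,\ a_{l1}=\eta,
\]
where $2\le l\le n$. All are $K$-reciprocal.

Consider the products of the matrices of the $E_l^\pm$ on the coordinates $1,\dots,n$, with each activation lasting at least $\tau$ steps. Let $\mathcal T$ be the closure of this set, together with $I$. It is a compact semigroup of stochastic matrices. It contains the limits $J_l^\pm$ of long activations of $E_l^\pm$. These equalize $z_1$ and $z_l$, conserving $Km_1z_1+m_lz_l$ and $m_1z_1+Km_lz_l$, respectively.

We claim that $\mathcal T$ contains matrices $H_l^\pm$, involving only the first $l$ coordinates, such that
\begin{equation}\label{pump}
H_l^+e_1=\frac{m_1}{Q_l}\one_{[l]},\qquad H_l^-e_1=\frac{m_1}{P_l}\one_{[l]}.
\end{equation}
Take $H_1^\pm=I$. For the induction step put $m=m_{l+1}$, and consider a state whose first $l$ coordinates equal $x$ and whose next coordinate is $x'$. The matrix $H_l^-J_{l+1}^+$ preserves this form and changes $x$ and $x'$ by
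\[
\frac{m_1}{P_l}\,\frac{m(x'-x)}{Km_1+m}\qquad\text{and}\qquad\frac{Km_1(x-x')}{Km_1+m}.
\]
It thus conserves $KP_lx+mx'$ and, since $P_l\ge m_1$, multiplies $x-x'$ by a constant in $[0,1)$. In the same way, $H_l^+J_{l+1}^-$ conserves $Q_lx+Kmx'$ and contracts $x-x'$. Let $H_{l+1}^+$ and $H_{l+1}^-$ be limit points, as $j\to\infty$, of $(H_l^-J_{l+1}^+)^jH_l^+$ and $(H_l^+J_{l+1}^-)^jH_l^-$. Starting from $e_1$, they give the common values
\[
\frac{m_1}{Q_l}\,\frac{KP_l}{KP_l+m}=\frac{m_1}{Q_{l+1}},\qquad
\frac{m_1}{P_l}\,\frac{Q_l}{Q_l+Km}=\frac{m_1}{P_{l+1}}.
\]
This proves \eqref{pump}.

Now start from $z_0=0$ and $z_1=\dots=z_n=1$, and run $E_0$ for $\tau$ steps. The gap $z_1-z_0$ stays positive. Hence $z_0$ decreases by $\kappa Ks$ and $z_1$ decreases by $s/m_1$, for some $s>0$. Applying $H_n^-$ gives
\[
\zeta_1=\dots=\zeta_n=\omega:=1+s\Bigl(\kappa K-\frac1{P_n}\Bigr)\ge1.
\]
Approximate $H_n^-$ by an actual product, and then run each $E_l^\pm$ for $\tau$ steps, which cannot decrease $\min_{v\in[n]}\zeta_v$. For any $\omega'<\omega$, this gives a finite round that uses all topologies and whose nonnegative error matrix on $[n]$ maps $\one$ to a vector at least $\omega'\one$. Concatenate rounds with $\omega'=1-2^{-j}$, $j\ge1$. The product of these numbers is positive, so the error does not tend to zero. If $|g_0|\Theta_K>1$, repeat a single round with $\omega'>1$.
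\end{proof}

\subsection{Further Discussion}
Without mismatched agents, convergence on cut-balanced networks is known \cite{HT,TN}. The new content of Theorem \ref{free} is the mismatched case and its exact threshold. Since $\Theta_K=\sum_lKR_{l-1}m_l$, Lemma \ref{setf} gives
\[
\sum_{l=1}^n\frac{K^l}{g_l}\ \le\ \Theta_K\ \le\ \sum_{l=1}^n\frac{K^{2^{l-1}}}{g_l}.
\]
The lower bound is attained for equal gains. By \eqref{rec}, $g_n\Theta_K\to K^{2^{n-1}}$ when all ratios $g_l/g_{l+1}$ tend to infinity. The tolerable repulsion, relative to $g_n$, can therefore be doubly exponentially small in the number of agents.

For $K=1$, condition \eqref{thr} reads $\sum_{v\in\cR}1/g_v<0$. This is the condition of Sinha and Ghose \cite{SG} for a fixed cycle, now valid for time-varying balanced networks. For $K>1$, fixed topologies do not determine the threshold.

\begin{exa}
Let $K=2$, $\cN=\emptyset$ and $(g_1,g_2,g_3)=(1,\frac12,\frac14)$. Then $(P_1,P_2,P_3)=(1,5,25)$, so $\Theta_2=50$.

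Consider a fixed strongly connected $2$-reciprocal topology, and let $\pi^\top L=0$ with $\pi_0=1$. The $\pi$-weighted flows across each cut are equal, so consecutive sorted entries of $\pi$ differ by a factor of at most $2$. Hence the positive vector $c=(\pi_vm_v)_{v\ge1}$ satisfies $c^\top\one\le2\cdot1+4\cdot2+8\cdot4=42$. By \eqref{err},
\[
c^\top A=c^\top-\epsilon\bigl(1-|g_0|\,c^\top\one\bigr)(a_{01},a_{02},a_{03}).
\]
Since $A$ is nonnegative and irreducible, its spectral radius is below one when $-\frac1{42}<g_0<0$.

Thus, for $-\frac1{42}<g_0<-\frac1{50}$, every fixed strongly connected $2$-reciprocal topology coordinates. Yet Theorem \ref{free}(ii) gives five individually convergent $2$-reciprocal topologies that diverge under arbitrarily slow periodic switching.
\end{exa}

The two coordination theorems are complementary. Theorem \ref{dwell} allows general directed topologies, and its converse concerns exponential coordination only. Theorem \ref{free} requires reciprocity. It also applies when no topology covers $\cR$, and it asserts convergence without a rate.

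\section{Conclusion}\label{s5}
Under the step-size bound \eqref{step}, coordination permits at most one mismatched agent. For individually convergent topologies, the splitting hypothesis of \cite{Z} can be replaced by a covering condition, which is necessary for exponential coordination under slow switching for almost all gains. On $K$-reciprocal networks with a persistent spanning tree, no dwell time is needed when the gains are $K$-admissible, and no dwell time gives a guarantee for the whole class when they are not. Non-exponential coordination on general directed networks is not characterized here.

\section{Appendices}

\subsection{Proof of Lemma \ref{gal}}\label{agal}
\emph{Simple eigenvalues.} Write $\det(\lambda I-GL)=\lambda h(\lambda)$. As a polynomial in $\lambda$ and $g$, this determinant has degree at most one in each $g_v$. A repeated irreducible factor therefore lies in $\F[\lambda]$, and setting $g=0$ shows that it is $\lambda$. But $h(0)$ is a nonzero polynomial in $g$, as the case $G=I$ shows. By Gauss's lemma, $h$ has $n$ distinct nonzero roots.

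\emph{Eigenvectors.} Let $GLx=\lambda x$ with $\lambda\ne0$. Let $U$ be the support of $x$, and normalize one of its entries to $1$. For $v\in U$,
\begin{equation}\label{par}
g_v=\lambda x_v/(Lx)_v.
\end{equation}
So $|U|$ algebraically independent numbers lie in the field generated over $\F$ by $\lambda$ and the other $|U|-1$ nonzero entries. These generators are therefore algebraically independent. If $U\ne\cR$, some $u\notin U$ listens to $U$, and $(Lx)_u=0$ is a nontrivial affine relation among them. Hence $U=\cR$.

For two such eigenpairs with $x_0=x_0'=1$, the substitution $(\lambda,x)\mapsto(\lambda',x')$ is a field isomorphism over $\F$. By \eqref{par} it fixes every $g_v$. Thus $h$ is irreducible over $\F(g)$.

\emph{Ordered pairs.} Let $n\ge2$, $\F'=\F(g_1,\dots,g_n)$ and $G'=\operatorname{diag}(g_1,\dots,g_n)$. Expanding in row $0$ gives $h=h_0-g_0h_1$, where $h_0\in\F'[\lambda]$ is monic of degree $n$ and
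\[
h_1(\lambda)=L_{00}\det(\lambda I-G'\widetilde L)/\lambda.
\]
Here $\widetilde L$ is the Schur complement of $L_{00}$ in $L$. It is a strongly connected Laplacian, with weights $a_{vu}+a_{v0}a_{0u}/L_{00}$. By the previous step, $h_1$ is irreducible over $\F'$, of degree $n-1$.

Fix a root $\lambda$ of $h$. Since $h$ is its minimal polynomial, $h_1(\lambda)\ne0$ and $g_0=h_0(\lambda)/h_1(\lambda)$. Thus $\lambda$ is transcendental over $\F'$, and $\F(g,\lambda)=\F'(\lambda)$. The other roots of $h$ are the roots in $\mu$ of the polynomial
\[
J(\lambda,\mu)=\frac{h_0(\lambda)h_1(\mu)-h_1(\lambda)h_0(\mu)}{\lambda-\mu}\in\F'[\lambda,\mu].
\]
It has degree $n-1$ in $\mu$, and its leading coefficient in $\lambda$ is $h_1(\mu)$. In any factorization of $J$, one factor has leading coefficient divisible by $h_1(\mu)$, and so carries the whole degree in $\mu$. By Gauss's lemma, $J$ is irreducible over $\F'(\lambda)$. The stabilizer of $\lambda$ is therefore transitive on the other roots. \qed

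\subsection{Proof of Lemma \ref{setf}}\label{asetf}
Put $f_1(\emptyset)=0$ and $f_1(\{1\})=1$. For $U\subseteq[l]$ define
\[
f_{l+1}(U)=qf_l(U),\qquad f_{l+1}(U\cup\{l+1\})=1-p+pf_l(U),
\]
where $p=P_l/P_{l+1}$ and $q=Q_l/Q_{l+1}$. All values lie in $[0,1]$, with $f_l(\emptyset)=0$ and $f_l([l])=1$. We take $f=f_n$.

Let $\beta_l=KR_{l-1}$ and $\psi_l(U)=f_l(U)+(1-f_l(U))\beta_l$. We prove by induction that $R_l\ge\beta_l\ge K$ and that the marginal rates of $f_l$ satisfy
\begin{equation}\label{ind}
\phi_v(U)\ge\frac{\psi_l(U)}{P_l}\ \ (v\in U),\qquad
\phi_u(U)\le\frac{\psi_l(U)}{\beta_lQ_l}\ \ (u\notin U),\qquad
\phi_v(U)\ge K\phi_u(U)\ \ (v\in U,\ u\notin U).
\end{equation}
For $l=1$ we have $R_1=\beta_1=K$, the first two bounds are equalities, and the third is vacuous.

Assume the claims at level $l$, and write $P,Q,R$ for $P_l,Q_l,R_l$ and $m$ for $m_{l+1}$. Since $P\ge Q$, the function $b(s)=K(KP+s)/(Q+Ks)$ is nonincreasing, with limit $1$. Also $b(m_l)=\beta_l$. This is immediate for $l=1$, and for $l>1$ it follows from $R_{l-1}Q_l=KP_{l-1}+m_l$ and $P_l=P_{l-1}+R_{l-1}m_l$. As $m\ge m_l$, the number $b=b(m)$ satisfies
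\[
1\le b\le\beta_l\le R.
\]
Direct substitution gives
\begin{equation}\label{ids}
p=\frac{Q}{Q+Km},\qquad q=\frac{KP}{KP+m},\qquad p\beta_{l+1}=qb,\qquad p(\beta_{l+1}-1)=b-1.
\end{equation}
Hence $R_{l+1}=Rq/p=R\beta_{l+1}/b$ lies between $\beta_{l+1}=KR$ and $KR^2$.

Fix $U'\subseteq[l+1]$. Put $U=U'\cap[l]$, $x=f_l(U)$ and $\psi=x+(1-x)b$. Since $b\le\beta_l$, the first two bounds in \eqref{ind} imply $\phi_v(U)\ge\psi/P$ and $\phi_u(U)\le\psi/(bQ)$.

Let $c=p$ if $l+1\in U'$, and $c=q$ otherwise. Passing to $f_{l+1}$ multiplies the marginal rate of every old agent by $c$. By \eqref{ids}, $\psi_{l+1}(U')=c\psi/p$, so the bounds required at level $l+1$ are
\[
\frac{\psi_{l+1}(U')}{P_{l+1}}=\frac{c\psi}{P},\qquad
\frac{\psi_{l+1}(U')}{\beta_{l+1}Q_{l+1}}=\frac{c\psi}{bQ}.
\]
All claims involving only old agents are thus preserved. The new agent has marginal rate
\[
\frac{(1-p)(1-x)+(1-q)x}{m}=\frac{\psi}{KP+m}=K\,\frac{p\psi}{bQ}=\frac1K\,\frac{q\psi}{P}.
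\]
If $l+1\in U'$, this is $K$ times the upper bound for outside agents. If $l+1\notin U'$, it is $1/K$ times the lower bound for inside agents. This proves the third claim in \eqref{ind}. The new agent's own bound follows in both cases from $bQ\le RQ=KP$. The induction is complete.

Since $\psi_n\ge1$ and $\phi_v(U)$ does not depend on whether $v\in U$, all marginal rates are at least $1/P_n$. It remains to check submodularity. If it failed, there would be distinct $u,v\notin U$ with
\[
f(U\cup\{u,v\})-f(U\cup\{u\})-f(U\cup\{v\})+f(U)>0.
\]
Then \eqref{ind} would give $\phi_u(U)=\phi_u(U\cup\{u\})\ge\phi_v(U\cup\{u\})>\phi_v(U)$. By symmetry also $\phi_v(U)>\phi_u(U)$, which is impossible. \qed

\subsection{Proof of Lemma \ref{diss}}\label{adiss}
By continuity, choose $K'>K$ with $\kappa\Theta_{K'}<1$. Let $f$ be given by Lemma \ref{setf} for $K'$, put $F=\Theta_{K'}f$, and define $V$ by \eqref{lov}. The marginal rates $\Phi_v(U)$ of $F$ are at least $K'$, and $V(\one)=\Theta_{K'}$.

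Fix $k$ and write the update as $y^+=Sy+\epsilon\kappa w\one$, with $S$ substochastic. It preserves nonnegativity. For nonempty $U\subseteq[n]$, the vector $s=S\one_U$ has entries
\[
s_v=1-\frac{\epsilon}{m_v}a(\{v\},U^c)\ge\frac12\quad(v\in U),\qquad
s_u=\frac{\epsilon}{m_u}a(\{u\},U)\le\frac12\quad(u\in[n]\setminus U).
\]
Its level sets above $\frac12$ are subsets of $U$, and those below $\frac12$ are supersets of $U$. Submodularity gives
\[
F(W)\le F(U)-\sum_{v\in U\setminus W}m_v\Phi_v(U)\ \ (W\subseteq U),\qquad
F(W)\le F(U)+\sum_{u\in W\setminus U}m_u\Phi_u(U)\ \ (W\supseteq U).
\]
Integrating over the levels yields
\[
V(S\one_U)\le F(U)-\epsilon\sum_{v\in U}\Phi_v(U)\,a(\{v\},U^c)+\epsilon\sum_{u\in[n]\setminus U}\Phi_u(U)\,a(\{u\},U).
\]
Let $\beta=\min_{v\in U}\Phi_v(U)$. Then $1\le\beta/K'$, and $\Phi_u(U)\le\beta/K'$ for $u\notin U$. The cut condition now gives
\begin{align*}
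V(S\one_U)+\epsilon a(\{0\},U)&\le F(U)-\epsilon\beta\,a(U,U^c)+\frac{\epsilon\beta}{K'}\,a(U^c,U)\\
&\le F(U)-\epsilon(K'-K)\,a(U,U^c).
\end{align*}
The vector $y$ is a finite positive combination of the indicators of its level sets. Sum the last inequality with the same coefficients and use subadditivity of $V$. This gives
\[
V(y^+)\le V(y)-\epsilon(K'-K)\sum_{v,u}a_{vu}(y_v-y_u)_+-\epsilon(1-\kappa\Theta_{K'})\,w.
\]
Since $V(y)\ge K'm_1\|y\|_\infty$, the sequence $y(k)$ is bounded. Moreover, $w(k)$ and all terms $a_{vu}(k)(y_v(k)-y_u(k))_+$ are summable. The downward increments of each $y_v$ are therefore summable, so $y_v$ converges. If $y_v(\infty)>y_u(\infty)$, the same summability forces $\sum_ka_{vu}(k)<\infty$. \qed

\subsection{Proof of Lemma \ref{real}}\label{areal}
Call a product \emph{slow} if its factors are powers $B_i^t$ with $t\ge\tau$. By the Cayley--Hamilton theorem and invertibility, slow products span the unital algebra $\mathcal A$ generated by the $B_i$. Choose a finite set $\mathcal W$ of slow products that spans $\mathcal A$.

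Let $X,Y$ be nonzero matrices, taken nonnegative under the second hypothesis. Then $X\mathcal AY\ne\{0\}$. Under the first hypothesis, the columns of the matrices in $\mathcal AY$ span a nonzero invariant subspace, hence the whole space. Under the second, $\mathcal A$ contains a positive matrix. By compactness there is $c>0$ such that
\[
\max_{W\in\mathcal W}\|XWY\|\ge c\|X\|\,\|Y\|
\]
for all such $X,Y$.

Start from $Y=I$. In round $j$, for $i=1,\dots,d$ in turn, replace $Y$ by $B_i^tWY$ with $t=\tau+\lceil j\alpha_i\rceil$. Choose $W\in\mathcal W$ so that the norm is multiplied by at least $cr_i^t$. The resulting signal has dwell time $\tau$. Its first $J$ rounds take $J^2/2+O(J)$ steps, of which $\alpha_iJ^2/2+O(J)$ use topology $i$, and round $J$ has length $O(J)$. So it has shares $\alpha$. After $J$ rounds, the logarithm of the norm is at least $\frac12J^2\sum_i\alpha_i\ln r_i-O(J)$. \qed

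\end{document}
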